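# Single-Spike Instability in Infinite Sparse Networks of Inhibitory Integrate-and-Fire Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite inhibitory networks small perturbations are averaged out, so even irregular spiking can be stable. Here we ask whether an infinite sparse network tolerates a small delay of a single spike. We study leaky integrate-and-fire neurons with continuously distributed coupling strengths on the directed tree of any degree $K\ge2$, in stationary states with independent inputs and bounded interspike intervals. The linear response of individual spikes decays exponentially, and a delay $\varepsilon$ typically remains harmless for a time at least of order $\varepsilon^{-1/5}$. Yet if the mean firing rate depends on the coupling strength at all, then almost surely every small delay of any one spike displaces a later spike by at least a fixed amount. The statistics of temporal margins needed for this are derived rather than assumed. We verify all hypotheses for an open set of weak couplings and show that the condition on the rate cannot be dropped.

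---

How far the activity of a neural network depends on the timing of individual spikes is a basic question for cortical models. Mean field theory describes infinitely large sparse networks, in which each neuron is driven by independent inputs [1,2]. The microscopic theory of stability, by contrast, was developed for finite networks. Following work on globally coupled and diluted systems [3,4], Jahnke, Memmesheimer and Timme [5,6] showed that delayed inhibition replaces time shifts by weighted averages as long as the order of events is kept. In a finite, strongly connected network such perturbations decay exponentially. If the margins between events follow Poisson statistics, the smallest margin decays only algebraically, so a sufficiently small perturbation never changes the order. Larger perturbations do separate trajectories, as is typical of stable chaos [7]. Simulations [8] and an approximate theory of spike collisions [9] put the critical Euclidean size of a perturbation spread over all $N$ neurons at order $(KN)^{-1/2}$; see also [10]. At that size the sum of the absolute shifts does not depend on $N$. These results therefore leave open whether a localized perturbation has a nonzero tolerance in the infinite network.

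In this Letter we prove that it has none, for integrate-and-fire neurons with random coupling strengths in stationary mean field states. We need two conditions: interspike intervals are bounded, as assumed in [5], and the firing rate varies with the coupling strength. The instability comes from the two ingredients that give stability in [5]. Averaging makes every single shift small, but it conserves their sum in the mean. Poisson-like margins turn this sum into a risk of reordering. On an infinite tree the perturbation keeps meeting unperturbed inputs, and the accumulated risk diverges.

Consider the infinite directed tree in which every neuron has $K\ge2$ inputs and $K$ targets, the local limit of random networks with these degrees. Connections are labeled so that each neuron is the $i$th input of its $i$th target. A spike fired at time $y$ arrives as a *pulse* at time $s=y+\tau$, where $\tau>0$. In suitable units each potential obeys
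$$\frac{dV}{dt}=1-V-J\sum_s\delta(t-s).\tag{1}$$
At the threshold $V_\Theta=1-e^{-\theta}$, with $\theta>0$, the neuron fires and is reset to $0$. A pulse arriving at that instant acts after the reset. Each neuron has its own $J$, drawn independently from a density on $[J_-,J_+]\subset(0,\infty)$ that is bounded above and bounded away from zero.

The phase $\phi=-\ln(1-V)$ grows at unit speed up to $\theta$, and a pulse maps it to $H(\phi)=-\ln(e^{-\phi}+J)$. If $z$ is the neuron's last spike, then
$$e^{t-\phi(t)}=e^z+J\sum_{z\le s\le t}e^s,\tag{2}$$
with $z=-\infty$ if it has never fired. Spikes are at least $\theta$ apart. Hence $\phi\ge\phi_*$, where $e^{-\phi_*}=1+KJ_+/(1-e^{-\theta})$. An auxiliary neuron started at any phase in $[\phi_*,\theta)$ stays above $\phi_*-\ln2$, and throughout this range $0<c_-\le H'\le c_+<1$. After a pulse a neuron cannot fire for a time
$$D:=\ln(1+J_-e^\theta).$$

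An *asynchronous state* is a time-stationary joint law of a coupling $J$, input trains $\xi_1,\dots,\xi_K$ and an output train solving (1), with the following self-consistency (cf. [11,12]). The inputs are independent of each other and of $J$, and all $K+1$ trains have the same law $\mu$. On a finite connected part of the tree, take the trains entering from outside to be independent with law $\mu$. Draw the remaining trains successively from the conditional law of the output. These laws are consistent and define a random trajectory of the whole deterministic network. Almost surely no two pulses reach a neuron simultaneously.

We call the state *active* if, for some finite $T$, every neuron fires in every interval $[t,t+T)$. Let $R(J)$ be the expected long-run rate, defined as an upper limit, of a test neuron with coupling $J>0$ that is reset at time $0$ and driven by $K$ independent trains of law $\mu$. We call the state *responsive* if $R$ is not constant on $(J_-,J_+)$.

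A *typical spike* is the spike of a fixed neuron in $[0,\theta)$, conditioned on there being one. Averages $\langle\cdot\rangle$ and norms $\|\cdot\|_p$ refer to it. Invariance under time shifts and translations of the tree gives the mass transport identity [13]
$$\Big\langle\sum_zF(o,z)\Big\rangle_o=\Big\langle\sum_oF(o,z)\Big\rangle_z\tag{3}$$
for every invariantly defined $F\ge0$ on pairs of spikes. Constants $c,C>0$ depend only on the model and the state, and may change from line to line.

We use two margins. For a spike $z$, let $m(z)$ be the time until its neuron next receives a pulse. For a pulse $s$, let $d(s)$ be the distance of the receiver's phase $\phi(s^-)$ from $\theta\mathbb Z$. The first pulse after $z$ has $d(s)\le m(z)$.

The perturbation delays the transmission of one spike $o$ by $\varepsilon$, where $0<\varepsilon<\min(D,1)/2$. It affects only neurons downstream of $o$, each through a single input. Those at distance $n$ form *generation* $n$. We match the spikes of each neuron in the two trajectories by counting from their common past. An *exchange* occurs when a pulse is received in a different interspike interval than before. Our results are as follows.

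**(I)** *In every asynchronous state, for every pulse $s$ and $0<\delta\le1/2$,*
$$P\big(d(s)\le\delta\mid\xi_1,\dots,\xi_K\big)\le C\delta\ln^3(1/\delta).\tag{4}$$
*If the state is responsive, a typical spike satisfies*
$$P\big(m(z)\le\delta\big)\ge c\delta.\tag{5}$$

**(II)** *In an active state, delay a typical spike by $\varepsilon$. With probability at least $1-C\sqrt\varepsilon$, a prescribed infinite downstream path never has an exchange, and the shifts on it decay exponentially with time and distance. Moreover,*
$$P(\text{an exchange in generations }1,\dots,n)\le C\varepsilon\,[n+\ln(1/\varepsilon)]^5.\tag{6}$$

**(III)** *In an active, responsive state the following holds almost surely. For every spike and every $\varepsilon$ in the above range, the delay causes an exchange and displaces some later spike by at least $D/2$. For each spike and all sufficiently small $\varepsilon$, this happens in infinitely many neurons.*

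**(IV)** *Asynchronous states exist for all parameters. All of them are active if the first inequality in*
$$K\ln(1+J_+e^\theta)<\theta,\qquad J_-e^\theta<J_+e^{\phi_*}\tag{7}$$
*holds, and all are responsive if the second holds. For $K=2$ and suitable parameters there is an active, nonresponsive state in which no sufficiently small delay causes an exchange.*

We begin with the margins. As in the theory of rotation numbers of driven neurons [14], we lift the phase to $\Phi=k\theta+\phi$, where $k$ counts the spikes fired. Between pulses $\Phi$ grows at unit speed and $k$ is updated to $\max(k,\lfloor\Phi/\theta\rfloor)$. A pulse acts as
$$\Phi\mapsto-\ln\big(e^{-\Phi}+Je^{-k\theta}\big).\tag{8}$$
For fixed inputs, the later values of $k$ and $\Phi$ are therefore nondecreasing in their initial values and nonincreasing in $J$. Adding $(1,\theta)$ to $(k,\Phi)$ commutes with the dynamics. Hence changing the initial phase within a bounded range changes all later spike counts by at most $C$. In particular, the long-run rate $r(J)$ does not depend on the initial phase, and both $r$ and its expectation $R$ are nonincreasing.

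To prove (5), take $\delta$ small and consider a run of consecutive spikes $z_1,\dots,z_n$ of one neuron, all with $m(z_i)>\delta$. The intervals $[z_i,z_{i+1})$ and $[z_i+\delta,z_{i+1}+\delta)$ contain the same pulses. By (2), a neuron with coupling $Je^\delta$ that is reset at $z_1+\delta$ fires exactly at the times $z_i+\delta$. The test neuron with coupling $Je^\delta$ thus fires at least $n-C$ times during the run. Maximal runs are separated by spikes with $m\le\delta$, so $r(J)-r(Je^\delta)$ is at most $C$ times the frequency of such spikes. Taking expectations and using the ergodic theorem gives
$$C\,P(m\le\delta)\ge\int_{\ln J_-}^{\ln J_+}\big[R(e^u)-R(e^{u+\delta})\big]du\ge\delta\,\big[R(J_-e^\delta)-R(J_+)\big].\tag{9}$$
In a responsive state the last bracket is bounded away from zero for small $\delta$, and (5) follows. The argument resembles Russo's formula in percolation [15], with small margins as the pivotal events.

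To prove (4), fix the inputs and let $s_0<\dots<s_n=s$ be consecutive pulses. Start a neuron at phase $\psi\in[\phi_*,\theta)$ just before $s_0$, and let $\chi$ be its phase just after $s_{n-1}$. Then $d(s)$ is the distance of $\chi+s_n-s_{n-1}$ from $\theta\mathbb Z$.

The spike counts at $s_1,\dots,s_{n-1}$ are nondecreasing and right-continuous in $\psi$. The values of $\psi$ with given counts therefore form an interval containing its left end. Across this interval $\chi$ varies by at most $Cc_+^n$. At the left end, either $\psi=\phi_*$ or the neuron fires exactly at some $s_j$ with $1\le j<n$. Whatever the true initial phase, $\chi$ thus lies within $Cc_+^n$ of one of $n$ functions $\chi_j(J)$. Here $\chi_0$ comes from starting at $\phi_*$ just before $s_0$, and $\chi_j$ from starting at $0$ just before $s_j$.

For each $j$, the counts are monotone in $J$. Each count takes at most $Cn$ values, because a pulse sets $\Phi$ back by a bounded amount. So $[J_-,J_+]$ splits into at most $Cn^2$ intervals with constant counts. On each of them $\chi_j$ is bounded, and $d\chi_j/dJ\le-c$ by (8). The couplings for which $d(s)\le\delta$ is possible therefore have measure at most $Cn^3(\delta+c_+^n)$. Since $J$ has a bounded density and is independent of the inputs, choosing $n$ of order $\ln(1/\delta)$ proves (4). In particular, almost surely no pulse coincides with a spike of its receiver.

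We now turn to the propagation of shifts, and assume until the end of the proof of (III) that the state is active. By (8), $e^{t-\Phi(t)}$ is constant between pulses. At a pulse $s$ it increases by $Je^{s-k(s)\theta}$, that is, by the factor $1/c_s$ with $c_s=H'(\phi(s^-))$. It therefore vanishes as $t\to-\infty$. Evaluating it at a spike $z$, where $\Phi=k(z)\theta$, shows that the weights
$$w(y,z):=Je^{s-z+[k(z)-k(s)]\theta}=(1-c_s)\prod_{s<s'<z}c_{s'},\qquad s=y+\tau<z,\tag{10}$$
sum to one over the input spikes $y$. This is the averaging rule of [5]. We set $w(y,z)=0$ for $y+\tau\ge z$. The pulses up to and including $s$ carry total weight $w(y,z)/(1-c_s)$. Applying this to the latest pulse of weight at most $a$ yields
$$\sum_{y:\,w(y,z)\le a}w(y,z)\le Ca.\tag{11}$$

For $z$ in generation $n$, define $w(o,z)$ by multiplying the matrices (10) along the path. These weights sum to one over all spikes $o$ lying $n$ generations upstream of $z$. In the absence of exchanges on the path, the counts in (10) are unchanged, and the dynamics is exactly linear in the exponentials of the spike times (cf. [3,16]). The shift $\Delta(z)$ then satisfies
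$$e^{\Delta(z)}-1=(e^\varepsilon-1)\,w(o,z),\qquad\varepsilon w(o,z)\le\Delta(z)\le\min\{\varepsilon,\,2\varepsilon w(o,z)\}.\tag{12}$$

Every pulse in $[z-T,z)$ has weight at least some $\alpha>0$, and every input supplies such a pulse. As $K\ge2$, no input carries total weight above $1-\alpha$. The weights (10) also decay exponentially in $z-y$. Hence there are $\gamma>0$ and $\lambda<1$ such that $\sum_yw(y,z)e^{\gamma(z-y)}\le\lambda$ when $y$ runs over any one input. Iterating, we obtain for each neuron $x$ in generation $n$
$$w(o,z)\le\lambda^ne^{-\gamma(z-o)}\quad(z\in x),\qquad\sum_{z\in x}w(o,z)\le C\lambda^n.\tag{13}$$

To see what an exchange does, take the first neuron on a path at which one occurs. Its pulses are delayed by amounts in $[0,\varepsilon]$. Let $[z',z)$ be its first interspike interval whose set of pulses changes, and let $s_1<\dots<s_k$ be the original pulses in it. All of them arrive by time $z-D$. Suppose that the perturbed neuron receives $\tilde k$ pulses and then fires at $\tilde z$, where $\tilde z=\infty$ if it fails to fire.

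If $\tilde k<k$, then $\tilde z\le z-D+\varepsilon$. With $j=\tilde k+1$, Eq. (2) also gives $\theta-\phi(s_j^-)\le\tilde z-s_j$. The right side is at most the largest delay among $s_1,\dots,s_j$, which is at most $2\varepsilon w(o,z)/\alpha$.

If $\tilde k\ge k$, then (2) gives $\tilde z\ge z$. All original pulses therefore arrive in time, so $\tilde k>k$. The additional pulse arrives no earlier than $z$, and (2) yields $\tilde z\ge z+D$. That pulse must also precede the firing time predicted by (12), so $m(z)\le2\varepsilon w(o,z)$.

In both cases $|\tilde z-z|\ge D/2$. Writing $d(z)$ for the smallest $d(s)$ among $s_1,\dots,s_k$ and the first pulse after $z$, both cases require
$$d(z)\le C\varepsilon\,w(o,z).\tag{14}$$

Statement (II) follows by counting the spikes that satisfy (14). By (4) and activity, a typical spike has $P(d(z)\le\delta)\le C\delta\ln^3(1/\delta)\le C\sqrt\delta$. Inserting (13) and summing over time windows and over the neurons of a fixed path gives the bound $C\sqrt\varepsilon$. On a path without exchanges, (12) and (13) give the decay of the shifts.

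For (6), we use (3) to count instead the spikes $o$, at most $n$ generations upstream of a typical $z$, for which (14) holds. There are at most $Cn\varepsilon/d(z)$ of them, because the weights in each generation sum to one. If $e^{-j-1}<d(z)\le e^{-j}$ with $j\ge1$, there are also at most $CK^nj$ of them by (13), and this event has probability at most $Cj^3e^{-j}$. Use the first bound up to $j_0=C[n+\ln(1/\varepsilon)]$ and the second beyond. The total is at most $C(n\varepsilon+K^ne^{-j_0})j_0^4$, which proves (6). Since each generation takes a time $\tau$ or more to reach, exchanges typically do not appear before times of order $\varepsilon^{-1/5}$.

The instability rests on a conservation law. Let $X(z)$ be a function of a spike, of its neuron's train, and of the inputs, couplings and trains of all neurons downstream. Define
$$(WX)(o)=\sum_{z\text{ in generation }1}w(o,z)X(z).$$
By (3), $\langle WX\rangle=\langle X\rangle$. Thus the summed linear response $W^n1$ of generation $n$ has mean one, like the additive martingale of a branching random walk [17]. We must exclude that this mean is carried by ever rarer events. By Hölder's inequality and (3), a nonnegative kernel whose row and column sums are at most $a$ has norm at most $a$ on every $L^p$. In particular, $W$ is bounded.

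Write $\bar X$ for the conditional expectation of $X$ given the spike's own train. For $f\ge0$ depending only on the spike and its own train, put $Qf=\overline{Wf}$. We claim that, for some $p\in(1,2]$ and $\lambda_1<1$, an inequality of Lasota–Yorke type [18] holds:
$$\|Qf\|_p\le\lambda_1\|f\|_p+C\|f\|_1.\tag{15}$$
Let $1/p+1/q=1$, and let $g\ge0$ be a function of the same kind with $\|g\|_q=1$. By (3), $\langle gQf\rangle=\langle f(z)\sum_yw(y,z)g(y)\rangle$. For $z\in[0,\theta)$, Hölder's inequality and (13) bound the contribution of input $i$ by
$$\sum_{y\in\xi_i}w(y,z)g(y)\le\sqrt{1-\alpha}\;G_i,\qquad G_i^q:=C\sum_{y\in\xi_i}e^{-\gamma|y|}g(y)^q.$$
Before conditioning on the presence of $z$, the $G_i^q$ are independent, with means bounded uniformly in $q$ and $g$. Let $G'$ and $G''$ be the largest and second largest $G_i$. Since $(G')^q\le\sum_iG_i^q$ and $(G'')^{2q}\le\sum_{i<j}G_i^qG_j^q$, both $\|G'\|_q$ and $\|G''\|_{2q}$ are at most $C^{1/q}$. Now $\sum_iG_i\le G'+KG''$ and $\langle fG''\rangle^2\le\langle f\rangle\langle f(G'')^2\rangle$, so
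$$\langle gQf\rangle\le C^{1/q}\Big(\sqrt{1-\alpha}\,\|f\|_p+K\sqrt{\|f\|_1\|f\|_p}\Big).$$
Fix $q\ge2$ so large that $C^{1/q}\sqrt{1-\alpha}<1$. The inequality between arithmetic and geometric means then gives (15). As $Q$ preserves means, $\|Q^nf\|_p\le\lambda_1^n\|f\|_p+C\|f\|_1$.

The fluctuations around the conditional mean are controlled by the branching. Let $\mathcal F_n$ be generated by the train containing $o$ and by the inputs, couplings and trains of the first $n$ generations. Given $\mathcal F_n$, the parts of the network downstream of different neurons in generation $n$ are independent, and the law of each depends only on that neuron's train. For independent centered variables and $1\le p\le2$ one has $E|\sum Y_i|^p\le2\sum E|Y_i|^p$ [19]. If $\bar Y=0$, this inequality, followed by Hölder's inequality, (13) and (3), gives
$$\|W^nY\|_p^p\le2\Big\langle\sum_x\Big|\sum_{y\in x}w(o,y)Y(y)\Big|^p\Big\rangle\le2(C\lambda^n)^{p-1}\|Y\|_p^p,$$
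where $x$ runs over generation $n$. This applies to every term but the first in
$$W^nX=Q^n\bar X+W^n(X-\bar X)+\sum_{k=0}^{n-1}W^k(W-Q)Q^{n-1-k}\bar X.$$
Summing the resulting bounds, we find $\lambda_2<1$ such that, for $X\ge0$,
$$\|W^nX\|_p\le C\lambda_2^n\|X\|_p+C\|X\|_1.\tag{16}$$
In particular, the summed response has a bounded $p$th moment and does not die out in probability, although each of its terms decays exponentially.

Because (5) is only an average, small margins of different sizes might be concentrated on different rare spike patterns. We therefore resolve the conserved response by size. For $o$ upstream of $z$ with $w(o,z)>0$, call $\Lambda(o,z)=\lfloor-\ln w(o,z)\rfloor$ the *level* of the pair. Suppose $\Lambda(o,z)=\ell$, and let $x$ be an intermediate neuron on the path, $j$ steps from $o$. Then $w(o,z)=\sum_{y\in x}w(o,y)w(y,z)$, and by (13)
$$\sum_{y\in x:\ \Lambda(y,z)\ge\ell}w(o,y)w(y,z)\le C\lambda^j\,w(o,z).\tag{17}$$

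The weights (10) are the transition probabilities of a random walk that moves upstream from $z$. Its expected number of visits to level $\ell$ is $N_\ell(z)=\sum_{o:\Lambda(o,z)=\ell}w(o,z)$. For some integer $B$,
$$N_\ell\le C\quad(\ell\ge0),\qquad N_{\ell-B}+\dots+N_\ell\ge c\quad(\ell\ge B).\tag{18}$$
Indeed, given a visit to level $\ell$, the probability of another visit $M$ or more steps earlier is at most $C\lambda^M$ by (17). This is below $1/2$ for large $M$. A walk has at most $M$ visits without such a predecessor, so $N_\ell\le2M$.

For the lower bound, note that the walk eventually passes level $\ell$, by (13). Passing it in one step from level $\ell'\le\ell$ requires a transition of weight at most $e^{\ell'-\ell}$, which has probability at most $Ce^{\ell'-\ell}$ by (11). Including the first step of the walk, we get $1\le Ce^{-\ell}+C\sum_{\ell'\le\ell}e^{\ell'-\ell}N_{\ell'}$. For large $B$, the first term and the terms with $\ell'<\ell-B$ total less than $1/2$. This proves (18).

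Now let $f\ge0$ be a bounded function of a spike and its own train, with $\langle f\rangle=1$. Summing over all generations, set
$$X_\ell(o)=\sum_{z:\ \Lambda(o,z)=\ell}w(o,z)f(z).$$
Then $\langle X_\ell\rangle=\langle fN_\ell\rangle\le C$. Let $M$ be large. For $z$ beyond generation $M$, Eq. (17) shows that at least half of $w(o,z)$ passes through spikes $y$ of generation $M$ with $\Lambda(y,z)=\ell-j$ for some $j\ge1$. For these spikes $w(o,y)\le e^{1-j}$. Hence
$$X_\ell\le S_\ell+2\sum_{j=1}^{\ell}W_jX_{\ell-j},\tag{19}$$
where $S_\ell$ is the contribution of the first $M$ generations, and $W_j$ is $W^M$ restricted to entries of size at most $e^{1-j}$.

By (13), the entries of $W_j$ are at most $e^{(1-j)/2}e^{-\gamma(y-o)/2}$, so its norm is at most $CK^Me^{-j/2}$. Likewise $\|S_\ell\|_p\le CK^Me^{-\ell/2}\|f\|_p$. Using this bound on $W_j$ for $j>M^2$, and (16) for $j\le M^2$, we obtain
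$$\|X_\ell\|_p\le\sum_{j=1}^{\ell}a_j\|X_{\ell-j}\|_p+C_M\big(1+e^{-\ell/2}\|f\|_p\big).$$
Here $a_j=C\lambda_2^M$ for $j\le M^2$ and $a_j=CK^Me^{-j/2}$ otherwise. Fix $M$ with $\sum_ja_j\le1/4$, and then $\beta\in(0,1/2)$ with $\sum_ja_je^{\beta j}\le1/2$. Induction on $\ell$ gives
$$\|X_\ell\|_p\le C\big(1+e^{-\beta\ell}\|f\|_p\big).\tag{20}$$
Any concentration of $f$ on rare patterns is thus forgotten exponentially fast.

We can now prove (III). Assume that the state is also responsive. Call a downstream spike $z$ with $w(o,z)>0$ *exposed* to $o$ if the first pulse after $z$ comes from an input that is not on the path from $o$. Such a pulse is unperturbed. Put
$$\rho(o)=\inf\{m(z)/w(o,z):\ z\text{ exposed to }o\}.$$
If $\rho(o)<\varepsilon$, an exchange must occur. Otherwise (12) would move an exposed spike past the following pulse, which is itself an exchange. We show that $\rho=0$.

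For a spike $y$ of a neuron $x$, let $E_\delta(y)$ be the event that some target of $x$ has a spike $z\in(y+\tau,y+\tau+T]$ that is exposed to $y$ and has $m(z)\le\delta$. Let $b_\delta(y)$ be its probability given the train of $x$. Then
$$b_\delta\le C\delta\ln^3(1/\delta),\qquad\langle b_\delta\rangle\ge c\delta.\tag{21}$$
The first bound follows from (4), as only boundedly many pulses are involved. For the second, take any $z$ with $m(z)\le\delta$ and choose, by a fixed rule, an input other than the one supplying the next pulse. The last spike $y$ received from that input before $z$ satisfies $E_\delta(y)$. Each $y$ is obtained from boundedly many $z$, so (3) and (5) apply.

For each $\ell\ge B$, put $\delta_\ell=\varepsilon e^{-\ell-1}$ and $f_\ell=b_{\delta_\ell}/\langle b_{\delta_\ell}\rangle$. Form $Z_\ell=X_{\ell-B}+\dots+X_\ell$ with $f=f_\ell$ in every term. By (21), $f_\ell\le C[\ell+1+\ln(1/\varepsilon)]^3$. For $\ell\ge\ell_0:=\max\{B,\lceil\ln(1/\varepsilon)\rceil\}$, Eqs. (18) and (20) therefore give
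$$\langle Z_\ell\rangle\ge c,\qquad\|Z_\ell\|_p\le C,$$
with constants *independent of* $\varepsilon$. The same bounds hold for the average of $Z_{\ell_0},\dots,Z_n$ with weights proportional to $1/(\ell+1)$. By Hölder's inequality this average exceeds $c/2$ with probability at least $p_0=(c/2C)^q$. With at least the same probability it does so for infinitely many $n$, and then $\sum_\ell Z_\ell/(\ell+1)=\infty$.

A spike $y$ enters at most $B+1$ of the $Z_\ell$. Whenever it does, $\Lambda(o,y)\le\ell$ and
$$h(y):=b_{\varepsilon w(o,y)}(y)\ge b_{\delta_\ell}(y)\ge c\varepsilon\,w(o,y)f_\ell(y).$$
Consequently, with probability at least $p_0$,
$$\sum_y\frac{h(y)}{\Lambda(o,y)+1}=\infty.\tag{22}$$

The margins of one neuron may be strongly correlated in time, so we retain only one spike per neuron. By (13) and (21), spikes in generation $n$ with $\Lambda>8n\ln K$ have $h(y)\le Cw(o,y)^{1/2}\le CK^{-2n}e^{-\gamma(y-o)/4}$. Their total contribution to (22) is finite. Again by (13), each neuron in generation $n$ has at most $Cn$ spikes of lower level, and these satisfy $\Lambda+1\ge n\ln(1/\lambda)$. Thus (22) implies
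$$\sum_xh_x=\infty,\qquad h_x:=\sup_{y\in x}h(y).\tag{23}$$

Let $A_n\in\mathcal F_{n+1}$ be the event that $E_{\varepsilon w(o,y)}(y)$ occurs for some $y$ in generation $n$. By conditional independence, $P(A_n\mid\mathcal F_n)\ge1-\exp(-\sum_xh_x)$, with the sum taken over that generation. Lévy's extension of the Borel–Cantelli lemma [20] states that, almost surely on $\{\sum_nP(A_n\mid\mathcal F_n)=\infty\}$, infinitely many $A_n$ occur. On $A_n$ there is an exposed spike with $m(z)\le\varepsilon w(o,y)\le\varepsilon w(o,z)/\alpha$. Hence $P(\rho\le\varepsilon/\alpha)\ge p_0$. Letting $\varepsilon\to0$ gives $P(\rho=0)\ge p_0$.

To reach probability one, let $U_x$ be the event that neuron $x$ has spikes with $\rho=0$ at arbitrarily late times. It has positive probability by Poincaré recurrence. If $U_v$ holds for a target $v$ of $x$, then *every* spike $y$ of $x$ has $\rho(y)=0$, since $\rho(y)\le\rho(z)/w(y,z)$ for all late spikes $z$ of $v$. So $U_v\subset U_x$. These events have equal probability, and therefore all the $U_x$ coincide almost surely.

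The events for two targets of $x$ are independent given the train of $x$. As both equal $U_x$, that train determines $U_x$. Two inputs of the same neuron have independent trains, so $P(U_x)=P(U_x)^2$. Hence $P(U_x)=1$, and every spike has $\rho=0$. Each delay therefore causes an exchange and, as shown before (14), a displacement of at least $D/2$.

Finally, fix an infinite path downstream of $o$. Condition (14) is monotone in $\varepsilon$, so the proof of (II) shows that, almost surely, this path has no exchange for all sufficiently small $\varepsilon$. Each of its side branches contains a spike $y$ with $w(o,y)>0$ and $\rho(y)=0$. Each therefore contains a spike $z$ exposed to $o$ with $m(z)<\varepsilon w(o,z)$. The first exchange on the way to $z$ lies in that branch. The branches are disjoint, which completes the proof of (III).

It remains to establish (IV). Trains with spacings at least $\theta$ form a compact space under local convergence. Given input and output trains, define
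$$1-V(t)=V_\Theta\sum_{z\le t}e^{z-t}+J\sum_{s\le t}e^{s-t}.$$
Call them a *weak solution* if $V\le V_\Theta$ everywhere and $V(z^-)=V_\Theta$ at every output spike. The weak solutions form a closed set. Indeed, the sums converge away from event times, and each spike is preceded by an event-free interval of length $\min(D,\theta)$.

For a stationary input law $\mu$, start a neuron at reset and average the joint law over longer and longer ranges of time shifts. Any limit point is a stationary law of weak solutions, with the prescribed independent inputs and coupling. The set of output laws of all such stationary laws is thus nonempty and convex, and it depends on $\mu$ with closed graph. Such a set-valued map of a compact convex subset of a locally convex space into itself has a fixed point [21].

A weak solution differs from a true one only in that it may touch threshold at a pulse without firing. By recurrence, if this happens once it almost surely happens twice. Given the inputs, the two pulses and the counts between them, strict monotonicity of (8) in $J$ allows at most one value of $J$. There are countably many such choices, so the event has probability zero. The fixed point is therefore an asynchronous state.

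A pulse sets the phase back by $\ln(1+Je^\phi)$, and at most $K(t/\theta+1)$ pulses arrive in a time $t$. Under the first inequality in (7), the phase therefore reaches threshold within a bounded time. Further, $\theta$ times the spike count equals the elapsed time minus the sum of the setbacks, up to a bounded error. Under the second inequality, every setback for $J$ near $J_+$ exceeds every setback for $J$ near $J_-$ by a fixed amount. The mean input rate is positive, since a neuron without input fires. Hence $R$ is not constant. For every $K$ and $\theta$, both inequalities hold on a nonempty open set of $(J_-,J_+)$.

For the stable example take $K=2$ and inputs of period $\Pi>\theta$ with independent uniform phases. Let the longer of the two gaps between pulses have length $g\in[\Pi/2,\Pi]$. By (2), firing once per period, a time $m$ before this gap ends, requires
$$e^m=\frac{a}{1+e^{\Pi-g}},\qquad e^{g-m}=\frac{e^g+e^\Pi}{a},\qquad a:=\frac{e^{\Pi-\theta}-1}{J}.$$
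Choose $1+e^{\theta/2}<a_-<a_+<e^{\theta/2}+e^\theta$ and set $J_\pm=(e^{\Pi-\theta}-1)/a_\mp$. As $\Pi\downarrow\theta$, both $m$ and $g-m$ stay uniformly positive while the setbacks vanish. For $\Pi$ close to $\theta$, all pulses thus arrive at phases in a fixed compact subinterval of $(0,\theta)$, and we have a true solution. Its output is periodic with uniform phase, so it defines an active asynchronous state with $R=1/\Pi$ on $[J_-,J_+]$. As $d$ is bounded below, (14) excludes exchanges for small $\varepsilon$.

In summary, an asynchronous state of the infinite tree with random couplings and bounded interspike intervals cannot both adjust its firing rates to the coupling strengths and be stable. Rate changes require near coincidences of spikes and pulses, and the conserved response to one delayed spike eventually meets one of them. The inequality $m(z)<\varepsilon w(o,z)$ that witnesses this is strict and involves finitely many spikes. So if the connectivity, couplings and activity of finite networks converge locally to an active, responsive state, the fraction of spikes that can be delayed by a fixed small $\varepsilon$ without an exchange tends to zero.

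The mechanism differs from ordinary chaos. No shift exceeds $\varepsilon$ before the first exchange, and the time until that exchange grows at least as a power of $1/\varepsilon$ rather than as its logarithm. We have verified bounded interspike intervals only for weak coupling. For strongly coupled balanced states with unbounded intervals, (I) still applies but (II) and (III) remain open. It also remains to be shown whether the displaced spikes multiply exponentially, as simulations of large finite networks suggest [8,9].

---

[1] C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996).

[2] N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999).

[3] D. Z. Jin, Phys. Rev. Lett. **89**, 208102 (2002).

[4] R. Zillmer, R. Livi, A. Politi, and A. Torcini, Phys. Rev. E **74**, 036203 (2006).

[5] S. Jahnke, R.-M. Memmesheimer, and M. Timme, Phys. Rev. Lett. **100**, 048102 (2008); arXiv:0705.3214.

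[6] S. Jahnke, R.-M. Memmesheimer, and M. Timme, Front. Comput. Neurosci. **3**, 13 (2009).

[7] A. Politi and A. Torcini, *Stable chaos*, arXiv:0902.2545.

[8] M. Monteforte and F. Wolf, Phys. Rev. X **2**, 041007 (2012).

[9] M. Puelma Touzel and F. Wolf, arXiv:1703.05205.

[10] R. Engelken, M. Monteforte, and F. Wolf, arXiv:2412.21188.

[11] B. Dummer, S. Wieland, and B. Lindner, Front. Comput. Neurosci. **8**, 104 (2014).

[12] D. J. Aldous and A. Bandyopadhyay, Ann. Appl. Probab. **15**, 1047 (2005).

[13] R. Lyons and Y. Peres, *Probability on Trees and Networks* (Cambridge University Press, 2016), Sec. 8.1.

[14] J. P. Keener, F. C. Hoppensteadt, and J. Rinzel, SIAM J. Appl. Math. **41**, 503 (1981).

[15] L. Russo, Z. Wahrsch. Verw. Gebiete **56**, 229 (1981).

[16] H. Mostafa, IEEE Trans. Neural Netw. Learn. Syst. **29**, 3227 (2018).

[17] J. D. Biggins, J. Appl. Probab. **14**, 25 (1977).

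[18] A. Lasota and J. A. Yorke, Trans. Amer. Math. Soc. **186**, 481 (1973).

[19] B. von Bahr and C.-G. Esseen, Ann. Math. Statist. **36**, 299 (1965).

[20] D. Williams, *Probability with Martingales* (Cambridge University Press, 1991), Sec. 12.15.

[21] K. Fan, Proc. Natl. Acad. Sci. USA **38**, 121 (1952); I. L. Glicksberg, Proc. Amer. Math. Soc. **3**, 170 (1952).
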